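\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\begin{document}

\title{\Large\bf Counting the nuisance effects at which a test for median survival contrasts can be exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation tests for contrasts of median survival times are finitely exact for exchangeable data. In a test for interaction, this requires all main effects to vanish. We ask how far any test can go beyond this. The groups follow a shift model with unknown baseline and nuisance effect $z\bv$, where $\bv$ has distinct entries. We count the values of $z$ at which a test with non-constant power can be exact. The shift model refers to log-times, or to the original times if the test is translation invariant. For $n$ subjects under unknown group-specific censoring there are at most $\lfloor n/2\rfloor$ such values, and this is attained when no group holds more than half of the subjects. Under unknown common censoring there are $O(n^2)$, and the order $n^2/\log n$ is attained for interactions with comparable group sizes. For log-times under known censoring with bounded follow-up, the maximum is exactly one less than the number of relabellings of the subjects. Finally, for comparable group sizes, the permutation test can be made exact at any $o(n)$ values under group-specific censoring while keeping its asymptotic level and consistency.
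\end{abstract}

\section{Introduction}\label{sec:intro}

Factorial trials are often small, so guarantees that hold at the actual sample size are valuable. Studentized permutation tests offer one: they are exact for exchangeable data, and they remain asymptotically valid for much larger null hypotheses \citep{neuhaus,chung}. \citet{ddp} developed such tests for main effects and interactions of median survival times. Related tests treat uncensored quantiles \citep{qanova} and cumulative hazards \citep{casanova}.

In a factorial design, however, exchangeability is a very small part of the null hypothesis. A test for interaction is usually carried out because both factors are believed to matter, and then the guarantee is lost even in the classical additive model. Without censoring this can be repaired. Synchronized permutations remove the main effects in balanced layouts \citep{pesarin,salmaso}. The cyclic permutation test of \citet{lei} is exact for general linear hypotheses, simultaneously for all values of the nuisance coefficients, once the sample is large enough relative to their number.

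The finite-sample results that we know for censored data are of a different kind. A single hypothesized shift can be removed from the data before a test of equality is applied; see \citet{mcgowan} for a recent randomization version. Other procedures accept conservativeness in exchange for small-sample error control \citep{fay}. Neither approach tells us for how many values of a nuisance effect one test can be exact.

We determine this number. The nuisance effect is $z\bv$, where the vector $\bv$ has distinct entries and satisfies the null hypothesis. For the interaction hypothesis in a balanced design with $k$ cells and $n$ subjects, and a shift model for the log-times, the answer is as follows.
\begin{center}
\begin{tabular}{l|l}
censoring & largest possible number of exact values $z$\\ \hline
absent & all real numbers (classical)\\
known, with bounded follow-up & $n!/(n_1!\cdots n_k!)-1$\\
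unknown, common to all groups & between $c_kn^2/\log n$ and $\binom k2n^2$, for large $n$\\
unknown, group-specific & $\lfloor n/2\rfloor$
\end{tabular}
\end{center}
The last row is the censoring model of \citet{ddp}. There, each exact value costs two subjects, whatever the test. The last two rows also hold on the original time scale for translation invariant tests, a class that includes their permutation test.

The proofs start from the classical observation that a power function is a polynomial in the underlying distributions \citep{halmos}; see \citet{linnik} for the algebraic study of similar tests in parametric families. The main new step extracts from an arbitrary test a finite array on at most $n$ time points. An eigenvalue bound for this array gives the constant $1/2$.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:bounds} contains the three bounds, and Section~\ref{sec:perm} shows that a modified permutation test comes close to the linear one. Section~\ref{sec:disc} discusses the scope of the results. The appendix contains the proofs.

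\section{Factorial shift set-up}\label{sec:setup}

We consider mutually independent survival and censoring times
\[
T_{ij}\sim S_i,\qquad C_{ij}\sim G_i,\qquad i=1,\dots,k,\quad j=1,\dots,n_i,
\]
with $k\ge2$ and $n=\sum_in_i$. The data are $X_{ij}=T_{ij}\wedge C_{ij}$ and $\delta_{ij}=1\{T_{ij}\le C_{ij}\}$. The survival functions $S_i$ have densities $f_i$. The $G_i$ may have jumps and mass at $+\infty$. With $m_i=\inf\{t:S_i(t)\le1/2\}$ and a contrast matrix $\bH\ne\mathbf0$, the null hypothesis is $\bH\bmm=\mathbf0$. Throughout, we fix $\alpha\in(0,1)$ and a direction for the nuisance effect.

\begin{assump}\label{ass:v}
The vector $\bv\in\R^k$ has pairwise distinct entries and $\bH\bv=\mathbf0$.
\end{assump}

Such a vector exists whenever the null hypothesis does not force two particular medians to coincide. This covers the hypotheses of no interaction and of no (averaged) main effect in every two-way design with at least two levels per factor. For $z\in\R$, the shift model
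\begin{equation}\label{eq:shift}
S_i(t)=S(t-zv_i),\quad i=1,\dots,k,\qquad S\text{ an arbitrary survival function with a density},
\end{equation}
is contained in the null hypothesis. We distinguish three censoring models:
\begin{itemize}
\item \emph{group-specific}: $G_1,\dots,G_k$ are arbitrary;
\item \emph{common}: $G_1=\dots=G_k$ is arbitrary;
\item \emph{known}: $G_1,\dots,G_k$ are fixed and vanish at some finite time $\tau$.
\end{itemize}
A test is a Borel function $\varphi$ of the data with values in $[0,1]$, so randomization is allowed. Given a censoring model, $\varphi$ is \emph{exact at $z$} if $E(\varphi)=\alpha$ under \eqref{eq:shift} for all $S$ and all admissible censoring distributions. It is \emph{trivial} if $E(\varphi)=\alpha$ for all $S_1,\dots,S_k$ and all admissible censoring distributions. Let
\[
K_{\rm group},\qquad K_{\rm common},\qquad K_{\rm known}
\]
denote the supremum, over non-trivial tests, of the number of values at which the test is exact. The randomized permutation test of \citet{ddp} is exact at $z=0$ under common censoring.

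\medskip\noindent{\bf The time axis.} Unless stated otherwise, times range over $\R$. This has two readings. For log-times, \eqref{eq:shift} is the accelerated failure time model and there is no restriction on the test. For the original positive times, we consider tests that are unchanged when a constant is added to all $X_{ij}$. Such a test extends uniquely to real data. Exactness and triviality are unaffected by the extension, since distributions with support bounded below are dense in total variation. Theorems~\ref{thm:group} and~\ref{thm:common} hold in both readings, because the tests constructed for them are translation invariant. Theorem~\ref{thm:known} refers to the first reading only.

\section{Bounds on the number of exact values}\label{sec:bounds}

Our main result concerns group-specific censoring.

\begin{theorem}\label{thm:group}
Under Assumption~\ref{ass:v}, $K_{\rm group}\le\lfloor n/2\rfloor$. If $\max_in_i\le\lceil n/2\rceil$, then equality holds, and every set of $\lfloor n/2\rfloor$ values is attained by some non-trivial test.
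\end{theorem}

An extremal test is easy to describe. Take one observation $(X_i,\delta_i)$ from group $i$ and one from group $j\ne i$, put $U_i=X_i-zv_i$, and consider the shifted and truncated kernel of \citet{gehan},
\begin{equation}\label{eq:gehan}
\kappa_{z,i,j,t}=\delta_i1\{U_i\le U_j\wedge t\}-\delta_j1\{U_j\le U_i\wedge t\},\qquad t\in(-\infty,\infty].
\end{equation}
Under \eqref{eq:shift}, both terms have expectation $-\int_{-\infty}^tG_i(s+zv_i)G_j(s+zv_j)S(s)\dd S(s)$. A product of such kernels over disjoint pairs therefore has mean zero at one value of $z$ per pair. The content of Theorem~\ref{thm:group} is that no way of sharing subjects between different values does better.

Sharing does help when the censoring distributions are equal.

\begin{theorem}\label{thm:common}
Suppose Assumption~\ref{ass:v}.
\begin{itemize}
\item[\rm(a)] $K_{\rm common}\le\binom k2n^2$.
\item[\rm(b)] For the hypothesis of no interaction in a two-way design, $K_{\rm common}\ge q^2/(8\log q)$ whenever $q=\min_in_i-1$ exceeds an absolute constant. The exact values may be taken equally spaced, with any prescribed spacing.
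\end{itemize}
\end{theorem}

The proof of (a) also gives a statement on the original time scale that needs no invariance.

\begin{cor}\label{cor:pos}
Suppose Assumption~\ref{ass:v}, let all times be positive, and let the censoring be common. If, for some $z_0>0$, a test is exact at every $z\in(0,z_0)$, then it is trivial.
\end{cor}

If the censoring is known, the answer is given by the number $N=n!/(n_1!\cdots n_k!)$ of relabellings used by the permutation test.

\begin{theorem}\label{thm:known}
Under Assumption~\ref{ass:v}, on the time axis $\R$, and for any known censoring distributions that vanish at a finite time, $K_{\rm known}=N-1$. Every set of $N-1$ values is attained by some non-trivial test.
\end{theorem}

As an illustration, take the $2\times2$ layout with twelve subjects per cell from the simulations of \citet{ddp}. Then $K_{\rm group}=24$ and $K_{\rm common}\le13824$, whereas $K_{\rm known}\approx2.4\cdot10^{26}$.

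\section{A modified permutation test}\label{sec:perm}

The extremal tests above may have very little power. We now show that consistency is compatible with any sublinear number of exact values. Put $\theta=\min\{\alpha/(1-\alpha),(1-\alpha)/\alpha\}$.

\begin{theorem}\label{thm:perm}
Suppose Assumption~\ref{ass:v} and $\liminf_{n\to\infty}\min_in_i/n>0$. Let $\mathcal E_n\subset\R$ be finite sets with $|\mathcal E_n|=o(n)$. There are statistics $R_n$ with values in $[-\theta,1]$, computed from a fixed set of $o(n)$ subjects, such that
\begin{itemize}
\item[\rm(a)] $E(R_n)=0$ under \eqref{eq:shift} for every $n$, every $z\in\mathcal E_n$ and all $S,G_1,\dots,G_k$;
\item[\rm(b)] $R_n\to1$ in probability for all fixed distributions with $\bH\bmm\ne\mathbf0$ and $\min_iG_i(m_i)>0$.
\end{itemize}
\end{theorem}

Let $\varphi_n^\pi$ be the permutation test of \citet{ddp}, applied to the remaining subjects, and set
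\[
\varphi_n^*=\alpha+R_n(\varphi_n^\pi-\alpha).
\]
The choice of $\theta$ ensures $0\le\varphi_n^*\le1$. Independence gives $E(\varphi_n^*)-\alpha=E(R_n)(E(\varphi_n^\pi)-\alpha)$. Corollary~2 of that paper states that $E(\varphi_n^\pi)$ tends to $\alpha$ if $\bH\bmm=\mathbf0$ and to $1$ otherwise. It holds under its Assumptions 1--3, which ask for comparable group sizes and for regularity and observability at the group medians and the pooled median. We obtain

\begin{cor}
In the situation of Theorem~\ref{thm:perm}, $\varphi_n^*$ is exact at every $z\in\mathcal E_n$ under group-specific censoring. Under Assumptions 1--3 of \citet{ddp}, it has asymptotic level $\alpha$ and is consistent, whether or not a shift model holds.
\end{cor}

\section{Summary and discussion}\label{sec:disc}

Under group-specific censoring, the finite exactness of the permutation test can be extended to any $o(n)$ sizes of a nuisance effect without losing consistency. Beyond $n/2$ sizes, only trivial tests remain. Knowledge about the censoring raises this limit to a nearly quadratic or an exponential one.

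The obstruction belongs to the shift model. Number the cells of a $2\times2$ layout row by row, take one subject from each, and put $D_{ij}=\delta_i1\{X_i\le X_j\}$. If the hazards are $\vartheta_i\lambda(t)$, the mean of $D_{12}D_{43}-D_{21}D_{34}$ is a multiple of $\vartheta_1\vartheta_4-\vartheta_2\vartheta_3$. Thus the Cox model has interaction tests that are exact for all main effects under arbitrary censoring. This possibility is lost when hazard ratios are replaced by median differences.

The time axis matters in Theorem~\ref{thm:known}. For positive times, $C_{ij}\equiv\tau$ and $v_1+v_4=v_2+v_3$, the statistic $1\{X_1+X_4<\tau\}-1\{X_2+X_3<\tau\}$ has mean zero for all $z$.

Our bounds concern equality of the type-1 error and $\alpha$, so they do not restrict conservative tests. We have not closed the logarithmic gap in Theorem~\ref{thm:common}, and we make no claim about the local power of $\varphi_n^*$.

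\appendix

\section{Preliminaries}

We write $\psi=\varphi-\alpha$. Its mean is continuous in total variation. In showing that a test is trivial, we may therefore restrict attention to a dense set of distributions. In particular, we may replace unknown censoring times $C$ by $C\wedge\tau$ with $\tau$ large.

Let $\Y$ be the space of functions $y(t)=\nu((t,\infty))$, where $\nu$ is a finite signed measure on $\R$ with support bounded above. We put $\|y\|=|\nu|(\R)$. Three standard facts will be used.
\begin{itemize}
\item[(P1)] A polynomial that vanishes on a convex subset of a vector space vanishes on its affine hull. A homogeneous one vanishes on the linear hull.
\item[(P2)] A homogeneous polynomial $P$ of degree $n$ has a unique symmetric $n$-linear form. The value of this form at $(y^1,\dots,y^n)$ is a fixed linear combination of the numbers $P(\pm y^1\pm\dots\pm y^n)$.
\item[(P3)] Let $h_r$ be bounded symmetric functions on $\R^r$, $0\le r\le n$. If $\sum_r\int h_r(t)\prod_c\lambda(t_c)\dd t=0$ for all $\lambda\ge0$ with $\int\lambda\le1$, then every $h_r$ vanishes almost everywhere.
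\end{itemize}
For (P3), scale $\lambda$ to separate the degrees, and apply (P1) and (P2) to indicators of intervals.

\section{Proof of Theorem~\ref{thm:group}}

We begin with the finite statement to which the upper bound will be reduced.

\begin{lemma}\label{lem:array}
Let $V_1,\dots,V_r$ and $\mathcal E$ be finite sets. For each $z\in\mathcal E$, let $\sim_z$ be an equivalence relation on each $V_c$, such that two distinct points are equivalent for at most one $z$. Let $\Theta:V_1\times\dots\times V_r\to\R$ be non-zero. If, for every $z$, the sum of $\Theta$ over every product of $\sim_z$-classes is zero, then
\[
|\mathcal E|\le\frac12\sum_{c=1}^r|V_c|.
\]
\end{lemma}

\begin{proof}
Let $A_{z,c}$ be the orthogonal projection that averages over the $\sim_z$-classes in coordinate $c$. For fixed $z$ these projections commute, and $\prod_cA_{z,c}\Theta=0$. Commuting orthogonal projections satisfy $I-\prod_cA_{z,c}\le\sum_c(I-A_{z,c})$. Hence
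\begin{equation}\label{eq:union}
\|\Theta\|^2\le\sum_c\langle\Theta,(I-A_{z,c})\Theta\rangle .
\end{equation}
For a function $x$ on $V_c$,
\[
\langle x,(I-A_{z,c})x\rangle=\sum_{\text{classes }D}\frac1{|D|}\sum_{\{p,p'\}\subset D}(x(p)-x(p'))^2 .
\]
Only classes with $|D|\ge2$ contribute, and each unordered pair occurs for at most one $z$. The sum over $z$ is therefore at most
\[
\frac12\sum_{\{p,p'\}\subset V_c}(x(p)-x(p'))^2\le\frac{|V_c|}2\|x\|^2 .
\]
Apply this with the other coordinates held fixed, and sum \eqref{eq:union} over $z$.
\end{proof}

Now let $\varphi$ be non-trivial and exact on a non-empty finite set $\mathcal E$.

\medskip\noindent{\bf Step 1: expansion in the hazards.} For $y\in\Y$ with measure $\nu$, and $\lambda\in L^1(\R)$, define a signed measure on $\R\times\{0,1\}$ by
\[
Q(y,\lambda)=\nu\otimes\epsilon_0+\big(y(t)\lambda(t)\dd t\big)\otimes(\epsilon_1-\epsilon_0),
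\]
where $\epsilon_x$ is a point mass. If $y=SG$ and $\lambda$ agrees with the hazard rate of $S$ on $\{y>0\}$, this is the law of $(X,\delta)$. Put
\[
\beta(y,\lambda)=\int\psi\dd\bigotimes_{i=1}^kQ(y_i,\lambda_i)^{\otimes n_i},\qquad y\in\Y^k,\quad\lambda\in L^1(\R)^k .
\]
We regard $y$ and $\lambda$ as functions of $p=(i,t)\in\Omega=\{1,\dots,k\}\times\R$, with the product of counting and Lebesgue measure on $\Omega$. Multiply out the product measure, collect the terms with $r$ hazard factors, and symmetrize. This gives
\begin{equation}\label{eq:expand}
\beta(y,\lambda)=\sum_{r=0}^n\int_{\Omega^r}\Psi_r(p_1,\dots,p_r;y)\prod_{c=1}^r\lambda(p_c)\dd p .
\end{equation}
The kernel $\Psi_r(p;y)$ is defined for every $p\in\Omega^r$ and is symmetric in $p$. It is a homogeneous polynomial of degree $n$ in $y$, bounded by a constant times $\max_i\|y_i\|^n$. Each factor $\lambda(p_c)$ comes with a factor $y(p_c)$, so
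\begin{equation}\label{eq:divide}
\Psi_r(p;y)=0\quad\text{whenever }y(p_c)=0\text{ for some }c .
\end{equation}

\noindent{\bf Step 2: the relations imposed by exactness.} Let $z\in\mathcal E$, let $\lambda_0\ge0$ be integrable, and put $\lambda_i=\lambda_0(\cdot-zv_i)$ and $S_i(t)=\exp(-\int_{-\infty}^t\lambda_i)$. For survival functions $G_i\in\Y$, exactness gives $\beta((S_iG_i)_i,\lambda)=0$. Here the baseline can be made proper by changing it after the end of follow-up. By (P1), applied to each group in turn, the identity extends to all $G_i\in\Y$. Since $S_i$ is continuous, monotone and bounded away from zero, multiplication by $S_i$ maps $\Y$ onto itself. Thus $\beta(y,\lambda)=0$ for all $y\in\Y^k$.

Write $(i,t)\sim_z(i',t')$ if $t-zv_i=t'-zv_{i'}$, and use this relation coordinatewise on $\Omega^r$. By Assumption~\ref{ass:v}, two distinct points of $\Omega$ are equivalent for at most one $z$. From \eqref{eq:expand} and (P3) we obtain $\Psi_0=0$ and, for each $y$, each $z\in\mathcal E$ and each $r\ge1$,
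\begin{equation}\label{eq:relation}
\sum_{p'\sim_zp}\Psi_r(p';y)=0\qquad\text{for almost every }p\in\Omega^r .
\end{equation}
The sum has $k^r$ terms.

\medskip\noindent{\bf Step 3: restriction to a countable set.} Since $\varphi$ is non-trivial, $E(\psi)\ne0$ for some distributions with all $S_i>0$ and all $G_i\in\Y$. Put $y^\circ=(S_iG_i)_i$. By \eqref{eq:expand}, there is an $r\ge1$ such that $\Psi_r(\cdot;y^\circ)\ne0$ on a set of positive measure.

Let $\Y_0\subset\Y^k$ be the rational linear hull of $y^\circ$ and the indicators of the sets $\{i\}\times[s,s')$ with rational $s,s'$. Let $\Gamma\subset\R$ be the additive group generated by the numbers $zv_i$, $z\in\mathcal E$. Both sets are countable. After discarding countably many null sets, we can choose $p^\circ=((i_c,t_c))_{c\le r}$ such that
\begin{itemize}
\item $\Psi_r(p^\circ;y^\circ)\ne0$;
\item the sets $O_c=\{1,\dots,k\}\times(t_c+\Gamma)$ are pairwise disjoint;
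\item \eqref{eq:relation} holds at every $p\in O_1\times\dots\times O_r$, for all $z\in\mathcal E$ and $y\in\Y_0$.
\end{itemize}
Let $\Psi(p;y^1,\dots,y^n)$ be the symmetric $n$-linear form of $\Psi_r(p;\cdot)$. By (P2), it satisfies \eqref{eq:relation} on $\prod_cO_c$ for arguments in $\Y_0$. By (P2) and \eqref{eq:divide}, it is zero if all $n$ arguments vanish at the same $p_c$.

\medskip\noindent{\bf Step 4: extraction of a finite array.} For $q=(i,t)\in\bigcup_cO_c$, let $e_q^l\in\Y_0$ be the indicator of $\{i\}\times I$, where $I$ is the half-open dyadic interval of length $2^{-l}$ that contains $t$. Its norm is $2$ for all $l$. Choose a subsequence of $l$ along which the countably many bounded sequences in
\[
[p;q_1,\dots,q_d]=\lim_l\Psi(p;e_{q_1}^l,\dots,e_{q_d}^l,y^\circ,\dots,y^\circ),\qquad p\in\prod_cO_c,\quad0\le d\le n,
\]
all converge. Repetitions among the $q_j$ are allowed. For $d=0$ one of these limits is non-zero. Let $d$ be maximal such that one of them is non-zero, fix corresponding points $q_1,\dots,q_d$, and put
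\[
\Theta(p)=[p;q_1,\dots,q_d],\qquad V_c=O_c\cap\{q_1,\dots,q_d\}.
\]
Then $\Theta\ne0$, and $\Theta$ satisfies \eqref{eq:relation} everywhere on $\prod_cO_c$.

We claim that $\Theta$ vanishes outside $\prod_cV_c$. Suppose that $p_c\notin V_c$, and put $w^l=y^\circ-y^\circ(p_c)e_{p_c}^l$. For large $l$, the function $w^l$ and all $e_{q_j}^l$ vanish at $p_c$. Therefore
\[
\Psi(p;e_{q_1}^l,\dots,e_{q_d}^l,w^l,\dots,w^l)=0 .
\]
Expand the $n-d$ arguments $w^l$. One term tends to $\Theta(p)$. Every other term has at least $d+1$ indicator arguments and tends to zero by the maximality of $d$. This proves the claim.

The $O_c$ are disjoint, so $\sum_c|V_c|\le d\le n$. Lemma~\ref{lem:array} gives $|\mathcal E|\le n/2$.

\medskip\noindent{\bf Step 5: attainment.} List the subjects group by group, and pair subject $l$ with subject $l+\lceil n/2\rceil$ for $l\le\lfloor n/2\rfloor$. If $\max_in_i\le\lceil n/2\rceil$, pair $l$ comes from two different groups $i_l,j_l$. Given the values $z_l$, put
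\[
\varphi=\alpha+\min(\alpha,1-\alpha)\prod_l\kappa_{z_l,i_l,j_l,\infty},
\]
with factor $l$ evaluated on pair $l$. The factors are independent, so $\varphi$ is exact at each $z_l$. For uncensored normal data with unit variances and means $\mu_i$, factor $l$ has non-zero mean unless $\mu_{i_l}-\mu_{j_l}=z_l(v_{i_l}-v_{j_l})$. Hence $\varphi$ is non-trivial. \qed

\section{Proofs of Theorem~\ref{thm:common} and Corollary~\ref{cor:pos}}

\subsection{Proof of Theorem~\ref{thm:common}(a)}

Let $\varphi$ be exact on a finite set $\mathcal E$ with more than $\binom k2n^2$ elements. Put
\[
\mu_i(z)=zv_i-\min_j(zv_j),\qquad\rho=\max_{z\in\mathcal E}\max_i\mu_i(z).
\]
It suffices to prove $E(\psi)=0$ when $G\in\Y$ and $S_i(t_0+\rho)=1$ for all $i$ and some $t_0$.

For an absolutely continuous function $S$ of bounded variation and $g\in\Y$, define
\[
\widetilde Q(S,g)(\mathrm dt,1)=-g(t)\dd S(t),\qquad\widetilde Q(S,g)(\mathrm dt,0)=-S(t)\dd g(t).
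\]
This is bilinear, and for survival functions it is the law of $(X,\delta)$. Let $B(S_1,\dots,S_k;g_1,\dots,g_n)$ be the symmetric $n$-linear form of $g\mapsto\int\psi\dd\bigotimes_i\widetilde Q(S_i,g)^{\otimes n_i}$. Exactness and (P1) imply, for $z\in\mathcal E$ and all $g_j\in\Y$,
\begin{equation}\label{eq:signed}
B\big(S(\cdot-\mu_1(z)),\dots,S(\cdot-\mu_k(z));g_1,\dots,g_n\big)=0 .
\end{equation}
Here $S$ is any absolutely continuous function of bounded variation that equals $1$ on $(-\infty,t_0]$ and tends to $0$ at $+\infty$. It need not be monotone.

Choose $\eta>0$ with $2\eta<|z-z'|\,|v_i-v_j|$ for all distinct $z,z'\in\mathcal E$ and $i\ne j$. Write $G$ as the finite sum of its restrictions to $(-\infty,t_0)$ and to consecutive half-open cells of length $\eta$. Then $E(\psi)$ is a finite sum of terms $B(S_1,\dots,S_k;g_1,\dots,g_n)$ in which each $g_j$ is one of these pieces. Such a term depends on the $S_i$ only through their values on $(-\infty,t_0]\cup J$, where $J$ is a union of at most $n$ closed cells.

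For $i<j$ and two cells $I,I'$, at most one $z\in\mathcal E$ satisfies $z(v_i-v_j)\in I-I'$. Hence there is a $z\in\mathcal E$ for which the sets $J-\mu_i(z)$ are pairwise disjoint. Define
\[
S=1\ \text{ on }(-\infty,t_0],\qquad S(t-\mu_i(z))=S_i(t)\ \text{ for }t\in J,\ i=1,\dots,k.
\]
These prescriptions are compatible, since $t-\mu_i(z)\le t_0$ implies $S_i(t)=1$. Interpolate linearly in the gaps and continue linearly to zero on the right. Then $S(\cdot-\mu_i(z))=S_i$ on $(-\infty,t_0]\cup J$ for every $i$, and the term vanishes by \eqref{eq:signed}. \qed

\subsection{Proof of Corollary~\ref{cor:pos}}

If $t_0>0$ and the censoring times are positive, the preceding proof needs exactness only for distributions on $(0,\infty)$. We can choose $t_0>0$ and $\mathcal E\subset(0,z_0)$ so that $t_0+\rho$ is arbitrarily small. Thus $E(\psi)=0$ whenever all $S_i$ equal $1$ near zero, and these distributions are dense. \qed

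\subsection{Proof of Theorem~\ref{thm:common}(b)}

Number the cells of a $2\times2$ subtable row by row. Then $v_3-v_1=v_4-v_2\ne0$. Let $h>0$ be the desired spacing, and put
\[
r=\lceil7\log q\rceil,\quad\ell=\lfloor q/r\rfloor,\quad s_j=jh(v_3-v_1),\quad u_j=\ell s_j,\qquad j=1,\dots,q.
\]
Let $\mathcal E=\{0,h,\dots,q(\ell-1)h\}$. For large $q$ we have $q^2/(8\log q)\le|\mathcal E|\le q^2$. If $z=xh\in\mathcal E$, the set $\{x+1,\dots,x+q\}\subset[1,q\ell]$ contains at least $r$ multiples of $\ell$. Hence at least $r$ pairs $(j,l)$ satisfy $u_l-s_j=z(v_3-v_1)$. No two of them share $j$ or $l$.

Use $q$ subjects from each of the four groups, and let $(X_0,\delta_0)$ be one further observation from group 1. Define
\[
Z=\bigotimes_{j=1}^q\binom{1\{X_{1j}>X_0+s_j\}}{1\{X_{2j}>X_0+s_j\}}\otimes\bigotimes_{l=1}^q\binom{1\{X_{3l}>X_0+u_l\}}{1\{X_{4l}>X_0+u_l\}}\in(\R^2)^{\otimes2q}.
\]
Because the censoring is common, $E(Z\mid X_0,\delta_0)$ is the scalar $\prod_jG(X_0+s_j)G(X_0+u_j)$ times
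\begin{equation}\label{eq:tensor}
\bigotimes_j\binom{S_1(X_0+s_j)}{S_2(X_0+s_j)}\otimes\bigotimes_l\binom{S_3(X_0+u_l)}{S_4(X_0+u_l)} .
\end{equation}
Under \eqref{eq:shift}, the two factors belonging to each of the $r$ pairs are equal. Their tensor product lies in the three-dimensional symmetric subspace of $\R^2\otimes\R^2$. So \eqref{eq:tensor} lies in a subspace of dimension $4^q(3/4)^r$ that depends only on $z$. Since $q^2(3/4)^r<1$, some $\omega\ne0$ is orthogonal to all these subspaces. For small $c>0$,
\[
\varphi=\alpha+c(1-\delta_0)\langle\omega,Z\rangle
\]
is a translation invariant test that is exact on $\mathcal E$.

To see that it is non-trivial, let $C$ equal $0$ or $\infty$ with probability $1/2$ each. Then $\delta_0=0$ implies $X_0=0$. As the $S_i$ vary over strictly decreasing survival functions, the $4q$ entries in \eqref{eq:tensor} range over a non-empty open set. The non-zero multilinear form defined by $\omega$ cannot vanish on all of it. \qed

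\section{Proof of Theorem~\ref{thm:known}}

We use the classical consequence of Rolle's theorem that a non-zero linear combination of at most $N$ distinct real exponentials has at most $N-1$ real zeros. For a label sequence $a\in\{1,\dots,k\}^r$, put $v_a=(v_{a_1},\dots,v_{a_r})$.

\medskip\noindent{\bf Upper bound.} All survival times beyond $\tau$ lead to the same observation. We may thus replace the law of $T_{ij}$ by $\epsilon_{\tau+1}+\int_{-\infty}^\tau(\epsilon_t-\epsilon_{\tau+1})f_i(t)\dd t$. Multiplying out as in \eqref{eq:expand} gives
\[
E(\psi)=\sum_{r=0}^n\sum_a\int_{\R^r}\Phi_a(t)\prod_{c=1}^rf_{a_c}(t_c)\dd t .
\]
The $\Phi_a$ are bounded, supported in $(-\infty,\tau]^r$, and invariant under simultaneous permutations of $a$ and $t$. The inner sum runs over the sequences of length $r$ that use each label $i$ at most $n_i$ times. Each is an initial segment of a full relabelling, so there are at most $N$ of them.

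By (P3), exactness at $z$ forces the constant term to vanish and gives $\sum_a\Phi_a(t+zv_a)=0$ almost everywhere for each $r\ge1$. With $L_a(s)=\int\Phi_a(t)e^{s\cdot t}\dd t$, this becomes
\[
\sum_aL_a(s)e^{-z\,s\cdot v_a}=0,\qquad s\in(0,\infty)^r .
\]
For $s$ outside finitely many hyperplanes, the numbers $s\cdot v_a$ are distinct. Exactness at $N$ values then forces $L_a(s)=0$ for all $a$. By continuity and uniqueness of Laplace transforms, all $\Phi_a$ vanish almost everywhere, and the test is trivial.

\medskip\noindent{\bf Attainment.} Let $z_1,\dots,z_{N-1}$ be distinct, and add a further value $z_N$. Now let $a$ run over the $N$ full relabellings. The matrix $D(s)=(e^{-z_l\,s\cdot v_a})_{l,a}$ is invertible for $s$ outside finitely many hyperplanes. For $u\in\R$, set
\[
L_a(s)=(\det D(s))^2\,(D(s)^{-1})_{a,N}\prod_{c=1}^n\int_u^{u+1}e^{s_ct}\dd t .
\]
By Cramer's rule, the product of the first two factors is a finite linear combination of functions $e^{s\cdot x}$. Hence $L_a$ is the Laplace transform of a finite linear combination $\Phi_a$ of indicators of cubes.

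Permuting the coordinates of $s$ only permutes the columns of $D(s)$. So $\Phi_a(t)$ is almost everywhere invariant under simultaneous permutations of $a$ and $t$. By construction, the symmetric function $\sum_a\Phi_a(t+z_lv_a)$ vanishes almost everywhere for $l<N$ but not for $l=N$.

Take $u$ so negative that all $G_i$ are at least $1/2$ at all coordinates of the cubes. Let $a^\circ$ be the actual label sequence of the subjects $j=1,\dots,n$. For small $c>0$,
\[
\varphi=\alpha+c\,\Phi_{a^\circ}(X_1,\dots,X_n)\prod_{j=1}^n\frac{\delta_j}{G_{a_j^\circ}(X_j)}
\]
is a test, where $\varphi=\alpha$ outside the cubes. Under \eqref{eq:shift} with baseline density $f$,
\[
E(\psi)=\frac cN\int\sum_a\Phi_a(t+zv_a)\prod_jf(t_j)\dd t .
\]
This is zero at $z_1,\dots,z_{N-1}$. By homogeneity and (P3), it is non-zero at $z_N$ for some $f$. \qed

\section{Proof of Theorem~\ref{thm:perm}}

Assume $M=|\mathcal E_n|\ge1$, and put
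\[
b=\lceil\sqrt{nM}\rceil,\qquad L=\sqrt{b/M},\qquad A=ML,\qquad\eta_0=b^{-1/4}.
\]
Then $b=o(n)$, $M=o(b)$, $A=o(b)$ and $L\to\infty$. We consider large $n$ and put $R_n=0$ for the finitely many others. A \emph{block} consists of one subject from each group. We use $3b$ disjoint blocks, of which the first $b$ form a pilot sample.

\medskip\noindent{\bf Construction.} For each $z\in\mathcal E_n$, choose among the kernels \eqref{eq:gehan} one with the largest average over the pilot sample. Call it $\kappa_z$, and call this average $g_z\in[0,1]$. If $Lg_z^4<16$ for some $z$, put $R_n=0$. Otherwise let
\[
\xi_z=(g_z-\kappa_z)/2\in[-1,1],\qquad a_z=(2/g_z)^4\le L .
\]
For a set $\B$ of blocks, let $\eta(\B)$ be the maximum over $z$ of the absolute value of the average of $\xi_z$ on $\B$. If $|\B|=b$, let $U(\B)$ be the average of
\begin{equation}\label{eq:product}
\prod_{z\in\mathcal E_n}\Big(1-a_z\prod_{l=1}^4\xi_z(B_{z,l})\Big)
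\end{equation}
over all choices of $4M$ distinct blocks $B_{z,l}\in\B$. Finally, let $R_n^\circ$ be the average of
\[
U(\B)\,1\{\eta(\B')\le\eta_0\}
\]
over all splits of the $2b$ non-pilot blocks into halves $\B,\B'$.

Under \eqref{eq:shift} with $z\in\mathcal E_n$, and given the pilot sample, $\xi_z$ has mean $g_z/2$. The corresponding factor in \eqref{eq:product} thus has mean zero. It is conditionally independent of the other factors and of $\B'$. Hence $R_n^\circ$ has conditional mean zero.

\medskip\noindent{\bf A bound for $U$.} Fix the data and a number $s\le b/2$. Draw $B_1,\dots,B_w$, $w\le s$, without replacement from $\B$. If at least $u$ of the functions $h_1,\dots,h_w$ have average zero on $\B$, then
\begin{equation}\label{eq:wor}
\Big|E\prod_jh_j(B_j)\Big|\le(2s/b)^{u/2}\prod_j\|h_j\|_\infty .
\end{equation}
This is clear for $u=0$. If $h_w$ has average zero, its conditional mean given the other draws is $-(b-w+1)^{-1}\sum_{j<w}h_w(B_j)$. This produces $w-1$ products over $w-1$ draws, each with at least $\max(u-2,0)$ centred factors. Since $(w-1)/(b-w+1)\le2s/b\le1$, induction on $w$ proves \eqref{eq:wor}.

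Write each $\xi_z$ as its average plus a centred function bounded by $2$, and abbreviate $\eta=\eta(\B)$. By \eqref{eq:wor}, a product of $s$ of the $\xi_z$ on distinct draws has mean at most $(\eta+2\sqrt{2s/b})^s$ in absolute value. Expanding \eqref{eq:product} and taking $s=4m$ yields
\begin{equation}\label{eq:U}
|U(\B)-1|\le\sum_{m=1}^M\frac{A^m}{m!}\Big\{(16\eta^4)^m+\Big(\frac{128m}b\Big)^{2m}\Big\}\le e^{16A\eta^4}-1+o(1).
\end{equation}
The remainder is at most $\sum_{m\ge1}(128^2eAM/b^2)^m$, which does not depend on the data.

\medskip\noindent{\bf The range of $R_n^\circ$.} Let $\eta_*\le1$ be the value of $\eta$ on all $2b$ blocks. If $\eta(\B')\le\eta_0$, then $\eta(\B)\le2\eta_*+\eta_0$.

Suppose first that $\eta_*\le2\eta_0$. Since $A\eta_0^4\to0$, \eqref{eq:U} gives $U(\B)=1+o(1)$ uniformly over the contributing splits. Thus $0\le R_n^\circ\le1+o(1)$.

Now suppose that $\eta_*>2\eta_0$, and fix a $z$ that attains $\eta_*$. In a contributing split, the average of $\xi_z$ on $\B'$ differs from its overall average by at least $\eta_*/2$, in a fixed direction. By the inequality of \citet{hoeffding} for sampling without replacement, the proportion of such splits is at most $e^{-b\eta_*^2/8}$. For these splits $\eta(\B)\le3\eta_*$, and \eqref{eq:U} gives $|U(\B)|\le2e^{1296A\eta_*^2}$. Hence, for large $n$,
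\[
|R_n^\circ|\le2e^{-b\eta_*^2/16}\le2e^{-\sqrt b/4}.
\]

In both cases $-\varepsilon_n\le R_n^\circ\le1+\varepsilon_n$ for constants $\varepsilon_n\to0$. So $R_n=R_n^\circ/(1+\varepsilon_n)$ lies in $[-\theta,1]$ for large $n$ and satisfies (a).

\medskip\noindent{\bf Proof of (b).} We have $\bH(\bmm-z\bv)=\bH\bmm\ne\mathbf0$, and $\bH$ annihilates constant vectors. The range of the entries of $\bmm-z\bv$ is therefore at least some $\Delta>0$ that does not depend on $z$. Choose $i,j$ with $t:=m_i-zv_i\le m_j-zv_j-\Delta$. With $\Lambda_i=-\log S_i$ and $y_i=S_iG_i$, put, for $s\le t$,
\[
D(s)=\Lambda_i(s+zv_i)-\Lambda_j(s+zv_j),\qquad w(s)=y_i(s+zv_i)\,y_j(s+zv_j).
\]
Then $E(\kappa_{z,i,j,s})=\int_{-\infty}^sw\dd D$. The function $w$ is non-increasing, and $w(t)\ge\min_lG_l(m_l)^2/4$. Integration by parts gives
\[
0<\min_l\{\log2-\Lambda_l(m_l-\Delta)\}\le D(t)\le\frac2{w(t)}\sup_{s\le t}|E(\kappa_{z,i,j,s})| .
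\]
Interchanging $i$ and $j$ changes the sign of the kernel. So the supremum of the means of the kernels \eqref{eq:gehan} is bounded away from zero, uniformly in $z$.

As a function of the truncation time, each pilot average is a difference of two empirical sub-distribution functions. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over $z,i,j$, all pilot averages are within $O_P(\sqrt{\log b/b})$ of their means. Consequently, $\min_zLg_z^4\ge16$ with probability tending to one, and the conditional means of all $\xi_z$ are uniformly $o_P(\eta_0)$.

Hoeffding's inequality and another union bound now show that $\eta_*\le\eta_0$ and, for any fixed split, $\eta(\B')\le\eta_0$ with probability tending to one. The proportion of contributing splits thus tends to one in probability. On these splits $U(\B)=1+o(1)$, and therefore $R_n\to1$ in probability. \qed

\end{document}
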